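# Sparsity without $D$-Gating: A Sharp Step-Size Threshold for Direct SGD under Smooth Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

$D$-Gating replaces the non-smooth group penalty $L_{2,2/D}$ by a smooth overparameterization. It is motivated by experiments in which stochastic gradient descent (SGD) on the penalty itself fails to reach sparse solutions. We determine how far this observation can be turned into a theorem. Let $D\ge3$, let the loss be $C^2$, and let the gradient noise have a smooth, positive, light-tailed density, such as a nondegenerate Gaussian. Let the step sizes $\eta_t$ be deterministic, non-increasing, vanishing and non-summable. We prove that direct SGD converges to a nondegenerate sparse local minimizer with positive probability if and only if

$$\sum_t\eta_t^{\kappa}<\infty,\qquad \kappa=\frac{2p}{D-2}+\max\Big\{\frac{D-2}{2D-2},\ \frac{(D-2)^2}{D^2}\Big\},$$

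where $p$ is the size of the smallest zero group. For $p=1$ and $D\ge 6$, that is, for $2/D<(3-\sqrt5)/2$, every such schedule fails almost surely, while $D$-Gating converges locally under polynomial schedules. In all other cases some schedule works. For $D\in\{3,4\}$ and $p\ge2$, every square-summable one does.

## 1 Introduction

Structured sparsity removes whole groups of parameters from a model, such as features, neurons or filters. One way to obtain it is to penalize $\sum_j\|w_j\|_2^{2/D}$, where the $w_j$ are the groups. For $D\ge3$ this penalty has a cusp at each zero group. The cusp creates sparse local minimizers, and it also makes the gradient unbounded near them.

**Gating and direct optimization.** Kolb, Frost, Bischl and Rügamer [1] remove the cusp by writing each group as a vector times $D-1$ scalar gates and applying weight decay to all factors. They prove that the two objectives have the same local minima. The reason to prefer the gated objective is therefore dynamical. Their evidence against the direct approach is experimental: gradient descent misses the sparse minimizer of a toy problem (their Figure 1), and directly penalized networks remain dense.

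Such experiments leave two explanations open. The failure could be a finite-time effect that decaying step sizes eventually remove. It could also persist under every schedule.

> **Research question**: For which depths, group sizes and step-size schedules is SGD on the $L_{2,2/D}$ penalty provably unable to converge to a sparse minimizer?

### 1.1 Related literature

**Differentiable sparsity.** Product parametrizations with weight decay are developed in [1–4]. Closest to our question, Xu et al. [5] justify reparametrizing $\ell_q$ penalties by showing that two ways of clipping the penalty cannot combine a small gradient with a small approximation error. That result concerns the clipped function rather than the iterates.

**Non-smooth stochastic optimization.** Davis et al. [6] show that bounded stochastic subgradient iterates with square-summable steps accumulate at critical points of locally Lipschitz tame functions. Our penalty is not locally Lipschitz. Within the Lipschitz class, Josz and Lai [7] study minima that are unstable under constant steps. Recent examples [8, 9] show convergence to non-minimizers under vanishing steps. They rescale the iterates and exploit a trapping cycle of the rescaled dynamics. We also rescale, but obtain an expanding map. We know of no earlier necessary and sufficient step-size condition for SGD at a cusp.

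**Intermittent maps.** Without loss or noise, a scalar step on $|y|^{1-a}$ rescales to $y\mapsto y-\operatorname{sign}(y)|y|^{-a}$. For $a=1$ this is Boole's transformation [10]. Coates, Luzzatto and Mubarak [11] study a class of maps with neutral fixed points and singularities. They prove that an absolutely continuous invariant probability exists exactly when certain products of local exponents are below one. The corresponding product here is $a(1+a)$, so their criterion anticipates our golden-ratio boundary. Their theorem concerns one fixed interval map, and we do not use it. We do borrow the classical bounded-distortion method from this field [12].

### 1.2 Our contributions

All results are for $D\ge 3$ under the noise and schedule assumptions of Section 2. They allow non-convex losses, coupled groups and state-dependent noise.

We find the exact summability condition under which direct SGD can converge to a nondegenerate sparse local minimizer (Theorem 1). It rules out every admissible schedule precisely when a zero group is a singleton and $D\ge6$ (Corollary 1). The main tool is a two-sided estimate, sharp up to constants and lower-order terms, of how often a group approaches zero (Proposition 1). For comparison, we show by standard arguments that $D$-Gating converges locally under all admissible polynomial schedules, and we compare how fast the two methods shrink zero groups (Theorem 2).

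## 2 Problem statement

Partition $w\in\mathbb R^d$ into groups $w_j\in\mathbb R^{p_j}$, $j\in[J]$, and write $|\cdot|$ for the Euclidean norm. For an integer $D\ge3$, $\lambda>0$ and $\mathcal L_0\in C^2(\mathbb R^d)$, consider

$$F(w)=\mathcal L_0(w)+\lambda\sum_{j=1}^J|w_j|^{2/D}.$$

A local minimizer $w^*$ is *sparse* if $I=\{j:w_j^*=0\}$ is non-empty. It is *nondegenerate* if the Hessian of $F$ with respect to the groups outside $I$ is positive definite at $w^*$. This condition is vacuous when $w^*=0$.

*Direct SGD* starts from an arbitrary point and iterates

$$w_{j,t+1}=w_{j,t}-\eta_t\Big(G_{j,t}+\frac{2\lambda}{D}|w_{j,t}|^{2/D-2}w_{j,t}\Big),$$

with the penalty term set to zero when $w_{j,t}=0$. Let $\mathcal F_t$ denote the history before $G_t$ is drawn.

**Assumption 1 (Smooth noise).** Given $\mathcal F_t$, the stochastic gradient $G_t$ has a density $\pi(\cdot\mid w_t)$ with mean $\nabla\mathcal L_0(w_t)$. The function $\pi$ is positive and $C^1$ on $\mathbb R^d\times\mathbb R^d$. For every bounded set of $w$ there are $c,C>0$ with

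$$\pi(G\mid w)\le Ce^{-c|G|},\qquad |\nabla_{G,w}\log\pi(G\mid w)|\le C(1+|G|)^C.$$

This includes $\mathcal N(\nabla\mathcal L_0(w),\Sigma(w))$ for any positive definite $C^1$ covariance $\Sigma$.

**Assumption 2 (Admissible schedule).** The $\eta_t>0$ are deterministic and non-increasing, $\eta_t\to0$, and $\sum_t\eta_t=\infty$.

Throughout, we use the exponents

$$a=1-\frac2D,\qquad b=\frac{1-a}{a},\qquad \beta=\max\Big\{\frac a{1+a},a^2\Big\},\qquad \kappa(p,D)=pb+\beta.$$

## 3 Direct SGD near a zero group

Multiplying $\eta_t$ by $2\lambda/D$ and dividing $F$ and $G_t$ by the same number preserves the iterates and the assumptions. We therefore take $2\lambda/D=1$ in this section, in Proposition 1, and in all proofs about direct SGD.

Fix one group $x_t=w_{j,t}$ of size $p$, and let $z_t$ collect the other coordinates. Split $G_t=(g_t,h_t)$ accordingly and write $\kappa=\kappa(p,D)$. Then

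$$x_{t+1}=x_t-\eta_t\frac{x_t}{|x_t|^{1+a}}-\eta_tg_t. \tag{1}$$

### 3.1 Scales of the dynamics

This subsection is informal and is not used in the proofs. With step size $\eta$, the penalty step overshoots the origin once $|x|<\ell:=\eta^{1/(1+a)}$. Returning from a distance $r\gg\ell$ takes about $r^{1+a}/\eta$ steps.

Two effects limit the visits to the ball of radius $\eta$, which is the scale of the noise. A radius spread over $[0,\ell]$ falls below $\eta$ with probability $\eta/\ell=\eta^{a/(1+a)}$. Moreover, each visit throws the group to distance about $\eta^{1-a}$ and so costs $\eta^{-a^2}$ steps. The visits should thus have frequency $\eta^\beta$.

Inside this ball, the noise spreads the group in all $p$ dimensions. With probability about $\eta^{pb}$ it falls within $\eta^{1/a}$ of the origin, and the next step then has length of order one. Ejections should therefore have frequency $\eta^\kappa$.

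The difficult point is that the radius is spread over $[0,\ell]$, although the noise is far smaller than $\ell$. This spreading comes from the expansion of the map (1), and it must be established while the other groups react to $x_t$.

### 3.2 Localization and epochs

Fix $\rho\in(0,1]$ and a bounded Borel set $K'$, and let $K=\{|x|\le\rho\}\times K'$. Start the process at a time $t_0$ from any point with $x_{t_0}\neq0$. Let $\tau$ be the first $t\ge t_0$ with $w_t\notin K$.

**Definition 1 (Epoch).** An *epoch* is a non-empty set $E=\{t\ge t_0:\eta/2<\eta_t\le\eta\}$, where $\eta$ is a power of $1/2$. We attach to it $\ell=\eta^{1/(1+a)}$ and

$$n=\mathbb E\,\#\{t\in E:t<\tau\},\qquad Z(r)=\mathbb E\,\#\{t\in E:t<\tau,\ |x_{t+1}|\le r\}.$$

Epochs are finite intervals. Constants in $\lesssim$ and $\gtrsim$ may depend on the problem and on $K$, but not on $t_0$, the starting point, the epoch or $r$. We always take $t_0$ sufficiently large, so that $\eta$ is small in every epoch.

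## 4 Theoretical results

All proofs are in Appendix A.

### 4.1 Occupation of small balls

A single number per epoch controls the visits to all balls of radius at most $\ell$.

**Proposition 1 (Occupation estimate).** *Under Assumptions 1 and 2, each epoch has a number $\nu\ge0$ such that*

$$Z(r)\gtrsim\nu\,(r/\eta)^p\qquad(0<r\le\eta), \tag{2}$$

$$Z(r)\lesssim\bar\nu\,\min\{(r/\eta)^p,\ r/\eta\}\qquad(0<r\le\ell), \tag{3}$$

$$\nu\lesssim1+\eta^\beta n, \tag{4}$$

*where $\bar\nu=\nu+\log(1/\eta)+\eta^{\kappa+1}n$.*

### 4.2 The step-size threshold

Because (2) and (3) lose no logarithmic factor on $\nu$, they give an exact criterion.

**Theorem 1 (Sharp threshold).** *Let Assumptions 1 and 2 hold.*

*(i) If $\sum_t\eta_t^{\kappa(p_j,D)}=\infty$, then almost surely $\sup_t|w_t|=\infty$ or $\limsup_t|w_{j,t}|>0$. In particular, direct SGD almost surely converges to no point with $w_j=0$.*

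*(ii) Let $w^*$ be a nondegenerate sparse local minimizer, and suppose $\sum_t\eta_t^{\kappa(p_j,D)}<\infty$ for all $j\in I$. Then $\mathbb P(w_t\to w^*)>0$ from every initialization. Moreover, for each $\delta>0$ there is a neighborhood $U$ of $w^*$ such that, for all large $t_0$,*

$$\mathbb P(w_t\to w^*\mid\mathcal F_{t_0})\ge1-\delta$$

*whenever $w_{t_0}\in U$ and $|w_{j,t_0}|>(2\lambda\eta_{t_0}/D)^{D/(2D-2)}$ for all $j\in I$.*

The summability condition is incompatible with $\sum_t\eta_t=\infty$ when $\kappa\le1$.

**Corollary 1 (Which schedules work).** *Let Assumption 1 hold, let $w^*$ be a nondegenerate sparse local minimizer, and put $p=\min_{j\in I}p_j$ and $\kappa=\kappa(p,D)$. Say that an admissible schedule works if $\mathbb P(w_t\to w^*)>0$.*

1. *An admissible schedule works if and only if $\sum_t\eta_t^\kappa<\infty$.*
2. *Some admissible schedule works if and only if $p\ge2$ or $D\le5$.*
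3. *Every square-summable admissible schedule works if and only if $\kappa\ge2$.*

### 4.3 Comparison with $D$-Gating

Let $\psi=(\omega,\Gamma)$ be the gating parameters of [1], so that $w_j(\psi)=\omega_j\prod_{i=1}^{D-1}\gamma_{j,i}$. They are *balanced* if $|\omega_j|=|\gamma_{j,i}|$ for all $j,i$. SGD on $\mathcal L_0(w(\psi))+\frac\lambda D|\psi|^2$ with the same noise model is

$$\psi_{t+1}=\psi_t-\eta_t\Big(\partial w(\psi_t)^\top G_t+\frac{2\lambda}D\psi_t\Big),\qquad G_t\sim\pi(\cdot\mid w(\psi_t)).$$

**Theorem 2 (Decay of zero groups).** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely on the event that its iterates are bounded, direct SGD satisfies $\limsup_t|w_{j,t}|/\eta_t^{D/(2D-2)}>0$ for every $j$.*

*(ii) Suppose $\sum_t\eta_t^k<\infty$ for some $k$. Let $\psi^*$ be a balanced representation of a nondegenerate sparse local minimizer, and let $\delta>0$. If gated SGD is started close enough to $\psi^*$ at a late enough time, then with probability at least $1-\delta$ it converges to $\psi^*$ and*

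$$|w_j(\psi_t)|\le\exp\Big(-(2\lambda-o(1))\sum_{s<t}\eta_s\Big)\qquad(j\in I).$$

## 5 Examples

Under Assumption 1, the schedule $\eta_t=\eta_0(t+1)^{-\alpha}$ with $0<\alpha\le1$ works exactly when $\alpha>1/\kappa$.

| $D$ | $\kappa(p,D)$ | Works for $p=1$ | Works for $p=2$ |
|---|---|---|---|
| 3 | $2p+1/4$ | $\alpha>4/9$ | $\alpha>4/17$ |
| 4 | $p+1/3$ | $\alpha>3/4$ | $\alpha>3/7$ |
| 5 | $2p/3+3/8$ | $\alpha>24/25$ | $\alpha>24/41$ |
| 6 | $p/2+4/9$ | never | $\alpha>9/13$ |
| 8 | $p/3+9/16$ | never | $\alpha>48/59$ |

**Scalar problems.** The function $w^2/2+|w|^{1/3}$ is increasing in $|w|$ and has the unique minimizer $0$. With standard Gaussian gradient noise, direct SGD almost surely fails to converge to $0$ under every admissible schedule. For $w^2/2+|w|^{1/2}$, the schedule with $\alpha=2/3$ satisfies the Robbins–Monro conditions and still fails almost surely.

**Structured problems.** Kolb et al. recommend $D\in\{3,4\}$. At these depths $\kappa\ge7/3$ whenever $p\ge2$. In our noise model, their observation therefore cannot be strengthened to non-convergence under any square-summable admissible schedule. A gap in speed remains. For $\alpha<1$, Theorem 2 gives at best polynomial decay of zero groups under direct SGD, and decay $\exp(-ct^{1-\alpha})$ under gating.

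## 6 Discussion

Under smooth noise and admissible schedules, one series decides whether direct SGD can converge to a nondegenerate sparse minimizer. Depth makes convergence harder, because a sharper cusp throws the iterate farther. Group size makes it easier, because near hits of the origin are rarer in higher dimension. The failure extends to all admissible schedules exactly for singleton zero groups with $D\ge6$.

**Limitations and future work.** Assumption 1 excludes noiseless gradient descent, which is used in Figure 1 of [1]. It also excludes the discrete noise of minibatches from a finite data set. We do not treat momentum, clipping, adaptive methods or non-monotone schedules. The negative result concerns the last iterate and does not exclude accurate iterates between ejections. The positive result is local and gives no finite-time bound. It is open whether the same exponent governs discrete noise.

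## A Missing proofs

### A.1 Coordinates and distortion estimates

In A.1–A.3 we fix an epoch $E$ and put

$$\varepsilon=\eta/\ell=\ell^a,\qquad \Lambda=\log(1/\varepsilon),\qquad M=\Lambda^2,\qquad X_t=x_t/\ell.$$

For $t\in E$ let $\theta_t=\eta_t/\eta\in(1/2,1]$ and $T_t(y)=y-\theta_t\operatorname{sign}(y)|y|^{-a}$. On each open half-line, $T_t$ is an increasing diffeomorphism onto $\mathbb R$, and

$$T_t'(y)=1+a\theta_t|y|^{-1-a},\qquad |y|T_t'(y)\ge\frac a2,\qquad |T_t''(y)|=(1+a)\frac{T_t'(y)-1}{|y|}. \tag{5}$$

**Moving frame.** We write $X_t=y_tO_te_1$ with $y_t\in\mathbb R\setminus\{0\}$ and $O_t$ orthogonal, discarding null events. At the first time of $E$, take $y_t=|X_t|$ and any measurable choice of $O_t$.

For $v\in\mathbb R^{p-1}$ with $|v|<1$, let $Q(v)$ be the plane rotation taking $e_1$ to $(\sqrt{1-|v|^2},v)$, with $Q(0)$ the identity. It is smooth in $v$. Given $(y_t,O_t)$, write $O_t^\top X_{t+1}=(A_t,B_t)\in\mathbb R\times\mathbb R^{p-1}$ and set

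$$y_{t+1}=\operatorname{sign}(A_t)|X_{t+1}|,\qquad v_t=B_t/y_{t+1},\qquad O_{t+1}=O_tQ(v_t).$$

For $p=1$ the frame is constant. Put $s_t=T_t(y_t)$ and $\zeta_t=y_{t+1}-s_t$. By (1), $X_{t+1}=s_tO_te_1-\varepsilon\theta_tg_t$. Hence

$$y_{t+1}=T_t(y_t)+\zeta_t,\qquad g_t=-\frac1{\varepsilon\theta_t}O_t\big(\zeta_t+A_t-y_{t+1},\,B_t\big), \tag{6}$$

where $A_t=y_{t+1}\sqrt{1-|v_t|^2}$. Call step $t$ *calm* if $|\zeta_t|,|B_t|\le2\varepsilon M$ and $|h_t|\le M$. Every step with $|G_t|\le M$ is calm, and every calm step has $|G_t|\lesssim M$.

**Backward orbits.** Fix $t\in E$, a sign for each $k\le t$ in $E$, and a number $\zeta_k$ for each $k<t$ in $E$. For $s\in[-2,2]$, let $y_k(s)$ be the unique numbers with these signs such that

$$T_t(y_t(s))=s,\qquad T_k(y_k(s))+\zeta_k=y_{k+1}(s)\quad(k<t).$$

A dot denotes $\partial_s$, and $T_i'$ abbreviates $T_i'(y_i(s))$. Thus $\dot y_k=\prod_{i=k}^t(T_i')^{-1}$, which increases with $k$. We set $\dot y_{t+1}=1$.

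**Lemma 1 (Bounded distortion).** *We have $|\partial_s\log|y_k||\le2/a$ and $|\partial_s\log\dot y_k|\le4/a$.*

*Proof.* By (5), $\dot y_k/|y_k|=\dot y_{k+1}/(|y_k|T_k')\le2/a$. Since $(T_i'-1)\dot y_i=\dot y_{i+1}-\dot y_i$, (5) also gives

$$|\partial_s\log\dot y_k|\le\sum_{i=k}^t\frac{|T_i''|}{T_i'}\dot y_i\le\frac4a\sum_{i=k}^t(\dot y_{i+1}-\dot y_i)\le\frac4a.\qquad\square$$

**Lemma 2 (Backward contraction).** *Let $\sigma<t$ lie in $E$. Suppose that $|\zeta_k|\le2\varepsilon M$ for $\sigma\le k<t$, that $|y_k(0)|\le1/\varepsilon$ for $\sigma\le k\le t$, and that $\dot y_{\sigma+1}(0)>\varepsilon^{1+a/2}$. Put $c_0=\min\{a/4,1-a\}$. Then, uniformly in $s\in[-2,2]$ and $\sigma\le k\le t$,*

$$t-\sigma\lesssim\Lambda\varepsilon^{-2},\qquad \sum_{i=\sigma+1}^t\frac\varepsilon{|y_i|}\lesssim\Lambda\varepsilon^{c_0},\qquad (t-k+1)\,\dot y_k\lesssim\Lambda|y_k|.$$

*Proof.* By Lemma 1, $|y_k|\lesssim1/\varepsilon$ and $\prod_{i=\sigma+1}^tT_i'\lesssim\varepsilon^{-1-a/2}$ for all $s$. Call $i$ *inner* if $|y_i|\le2$. At an inner index $T_i'\ge1+a/8$, so there are $O(\Lambda)$ inner indices in $[\sigma,t]$. The product bound and (5) also give

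$$|y_i|\gtrsim\varepsilon^{(1+a/2)/(1+a)}\ge\varepsilon^{1-a/4}\qquad(\sigma<i\le t). \tag{7}$$

Consider a run of non-inner indices $k\le i<m$, with $m\le t$. Since $\varepsilon M=o(\varepsilon^a)$,

$$|y_i|-|y_{i+1}|=\theta_i|y_i|^{-a}+O(\varepsilon M)\ge\tfrac14|y_i|^{-a},\qquad |y_{i+1}|\ge1.$$

Comparing sums with integrals yields

$$m-k\lesssim|y_k|^{1+a},\qquad \sum_{i=k}^{m-1}|y_i|^{-1}\lesssim|y_k|^a,\qquad \sum_{i=k}^{m-1}|y_i|^{-2-2a}\lesssim1. \tag{8}$$

There are $O(\Lambda)$ maximal runs, so (7) and (8) prove the first two claims.

Within a run, Taylor expansion gives

$$\log T_i'=a\log\frac{|y_i|}{|y_{i+1}|}+O\Big(|y_i|^{-2-2a}+\frac{\varepsilon M}{|y_i|}\Big).$$

By (8) the errors sum to $O(1)$. Therefore

$$\prod_{i=k}^{m-1}T_i'\gtrsim(|y_k|/|y_m|)^a. \tag{9}$$

The third claim for $k=t$ follows from (5). For $k<t$, cut $[k,t)$ just before each inner index. Each resulting block $[i,m)$ has $|y_m|\le3$, because $m$ is inner or $m=t$. We claim that the product of the derivatives $T'$ over this block is $\gtrsim(m-i)/|y_i|$.

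If $i$ is not inner, this follows from (8) and (9). If $i$ is inner, put $Y=1+|y_{i+1}|\lesssim|y_i|^{-a}$. Then $m-i\lesssim Y^{1+a}$, and the product is $\gtrsim|y_i|^{-1-a}Y^a\gtrsim Y^{1+a}/|y_i|$.

Let $N_1$ be the length of the first block. Let $N_2$ be the greatest length of a later block, or $1$ if there is none. Later blocks start at inner indices, and all $T_i'\ge1$. Hence $1/\dot y_k\gtrsim N_1N_2/|y_k|$, while $t-k+1\lesssim\Lambda N_1N_2$. $\square$

### A.2 Equidistribution of landings

A *landing* is a time $t\in E$ with $t<\tau$ and $|s_t|\le2$. For a landing, form the backward orbits from the realized signs and the realized $\zeta_k$, so that $y_k(s_t)=y_k$. Let $\sigma$ be the largest $k\le t$ in $E$ with $\dot y_k(0)\le\varepsilon^{1+a/2}$. Since $\dot y_t(0)=1/(1+a)$, we have $\sigma<t$ whenever $\sigma$ exists.

The landing is *regular* if the following hold.

- **(R1)** $\sigma$ exists and $\sigma-1\in E$.
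- **(R2)** Steps $\sigma,\dots,t-1$ are calm, and $|y_k(0)|\le1/\varepsilon$ for $\sigma\le k\le t$.
- **(R3)** $|G_{\sigma-1}(0)|\le2M$. Here $G_{\sigma-1}(s)$ is the gradient that would move $X_{\sigma-1}$ to $y_\sigma(s)O_\sigma e_1$, with $h_{\sigma-1}$ unchanged.

Being a regular landing is an $\mathcal F_t$-measurable event. By Lemma 1,

$$|\dot G_{\sigma-1}|=\dot y_\sigma/(\varepsilon\theta_{\sigma-1})\lesssim\varepsilon^{a/2}. \tag{10}$$

**Lemma 3 (Equidistribution).** *Conditionally on $t$ being a regular landing, $s_t$ has a density on $[-2,2]$ that is bounded above and below by positive constants.*

*Proof.* Fix the value of $\sigma$ and condition on $\mathcal F_{\sigma-1}$, with $\sigma-1<\tau$.

*Change of variables.* The vector $(G_{\sigma-1},\dots,G_{t-1})$ has density $\prod_k\pi(G_k\mid w_k)$. We make three substitutions.

1. Replace $g_{\sigma-1}$ by $y_\sigma$ and $u=O_\sigma e_1$. The vector $u$ ranges over a hemisphere and determines $O_\sigma$. The Jacobian is a constant times $|y_\sigma|^{p-1}$.
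2. Successively replace $g_k$ by $(\zeta_k,B_k)$ for $\sigma\le k<t$. By (6), the Jacobian is a constant times $(1-|v_k|^2)^{-1/2}$, on the domain $|B_k|<|y_{k+1}|$.
3. Replace $y_\sigma$ by $s=s_t$ and the signs of $y_\sigma,\dots,y_t$. The Jacobian is $\dot y_\sigma(s)$.

Let $\Xi$ collect all variables other than $s$, namely $u$, the signs, and all $\zeta_k,B_k,h_k$. The joint density of $(s,\Xi)$ is proportional to

$$\dot y_\sigma\,|y_\sigma|^{p-1}\prod_{k=\sigma}^{t-1}(1-|v_k|^2)^{-1/2}\prod_{k=\sigma-1}^{t-1}\pi(G_k\mid w_k). \tag{11}$$

*The event is a product set.* The penalty is separable across groups, so $z_\sigma,\dots,z_t$ are determined by $z_{\sigma-1}$ and the $h_k$. The conditions $z_k\in K'$, the conditions defining $\sigma$, and (R2)–(R3) therefore involve only $\Xi$.

When they hold, Lemmas 1 and 2 show for every $s\in[-2,2]$ that

$$|x_k|\lesssim\ell/\varepsilon=\varepsilon^b\quad(\sigma\le k\le t),\qquad |v_k|\lesssim M\Lambda\varepsilon^{c_0}\quad(\sigma\le k<t).$$

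In particular $|x_k|\le\rho$ and $|v_k|\le1/2$. Thus every $s\in[-2,2]$ describes a valid path with $t<\tau$. The event of a regular landing at $t$ with this $\sigma$ is $[-2,2]$ times a set of values of $\Xi$.

*Logarithmic derivative.* Fix such a $\Xi$. It suffices to show that the logarithm of (11) has bounded derivative in $s$. Lemma 1 handles the first two factors. Since $|\dot v_k|=|B_k|\dot y_{k+1}/y_{k+1}^2$, Lemma 2 gives

$$\sum_{k=\sigma}^{t-1}(t-k)|\dot v_k|\lesssim M\Lambda\sum_{k=\sigma+1}^{t}\frac\varepsilon{|y_k|}\lesssim M\Lambda^2\varepsilon^{c_0}. \tag{12}$$

This handles the first product in (11). The frame $O_\sigma$ is fixed, so $\|\dot O_k\|\lesssim\sum_{i=\sigma}^{k-1}|\dot v_i|$. Hence $\sum_k\|\dot O_k\|$ also obeys the bound in (12).

At fixed $B_k$, the derivative of $A_k-y_{k+1}$ with respect to $y_{k+1}$ is $O(|v_k|^2)$, and $|v_k|^2\dot y_{k+1}=|B_k||\dot v_k|$. For $\sigma\le k<t$, (6) and Lemma 2 therefore give

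$$|\dot G_k|\lesssim M\big(\|\dot O_k\|+|\dot v_k|\big),\qquad |\dot w_k|\le\ell\dot y_k+\ell|y_k|\|\dot O_k\|\lesssim\frac{\varepsilon^b\Lambda}{t-k+1}+\|\dot O_k\|.$$

Combine these with (10), (12) and $t-\sigma\lesssim\Lambda\varepsilon^{-2}$. It follows that $\sum_{k=\sigma-1}^{t-1}(|\dot G_k|+|\dot w_k|)$ is $O(\varepsilon^c\Lambda^C)$ for some $c,C>0$.

All the $G_k$ involved are $O(M)$, and all the $w_k$ lie in $K$. By Assumption 1, the gradient of $\log\pi$ at these points is at most a power of $\Lambda$. So the last product in (11) has logarithmic derivative $o(1)$.

The values of (11) at any two points of $[-2,2]$ are thus comparable. Integrating over $\Xi$ and the past, and summing over $\sigma$, preserves this comparison. $\square$

### A.3 Proof of Proposition 1

Let $N_{\rm reg}$ and $N_{\rm irr}$ be the expected numbers of regular and of other landings. Both are at most $n<\infty$. Define $\nu=\varepsilon N_{\rm reg}$.

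**One step.** On $\{t<\tau\}$, the conditional density of $g_t$ is $\lesssim e^{-c|g|}$ everywhere and $\gtrsim1$ on $\{|g|\le4\}$. Hence

$$\mathbb P(|X_{t+1}|\le R\mid\mathcal F_t)\lesssim\min\{1,R/\varepsilon\}^p\,e^{-c(|s_t|-R)_+/\varepsilon}. \tag{13}$$

If $R\le\varepsilon$ and $|s_t|\le\varepsilon$, the same probability is $\gtrsim(R/\varepsilon)^p$. With $r=\ell R$ we have $R/\varepsilon=r/\eta$, so Lemma 3 proves (2).

For $R\le1$, sum (13) separately over regular landings, other landings and times with $|s_t|>2$. Using Lemma 3 for the first class, we get

$$Z(r)\lesssim\big(\nu+N_{\rm irr}+ne^{-c/\varepsilon}\big)\min\{(r/\eta)^p,r/\eta\}\qquad(r\le\ell). \tag{14}$$

**Irregular landings.** Call $k\in E$ with $k<\tau$ *bad* if $|G_k|>M$ or $|X_{k+1}|\le C_1\varepsilon^{1/a}$. Suppose that $t'<t$ are landings, that $[t',t)$ contains no bad time, and that $(t',t]$ contains at least $C_2\Lambda$ landings. We show that $t$ is regular if the constants $C_1,C_2$ are large.

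First, $|y_{t'+1}|\le3$. Let $t'<k<t$. If $|y_k|\le2$, then $|y_{k+1}|\le2C_1^{-a}/\varepsilon$, because $k-1$ and $k$ are not bad. If $2<|y_k|\le1/\varepsilon$, then $|y_{k+1}|\le|y_k|$. By induction, $|y_k|\le2C_1^{-a}/\varepsilon$ on $(t',t]$. For large $C_1$, Lemma 1 gives $|y_k(0)|\le1/\varepsilon$ there.

Next, every landing $k$ has $|y_k|\le3$ and thus $T_k'(y_k)\ge1+a/18$. For large $C_2$, Lemma 1 gives $\dot y_{t'+1}(0)\le\varepsilon^{1+a/2}$, so $\sigma>t'$. This proves (R1) and (R2). Finally, (R3) follows from $|G_{\sigma-1}|\le M$ and (10).

Now cut $E$ after each bad time. In each piece, all but the first $O(\Lambda)$ landings are regular. By Assumption 1 and (14), the expected number of bad times is $\lesssim ne^{-cM}+\varepsilon^{pb}(\nu+N_{\rm irr})$. Therefore

$$N_{\rm irr}\lesssim\Lambda\big(1+ne^{-cM}+\varepsilon^{pb}(\nu+N_{\rm irr})\big).$$

We have $\Lambda\varepsilon^{pb}\to0$, and $\Lambda e^{-cM}$ decays faster than every power of $\eta$. Hence $N_{\rm irr}\lesssim\bar\nu$, and (14) gives (3).

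**The bound on $\nu$.** Clearly $\nu\le\varepsilon n=\eta^{a/(1+a)}n$. For a second bound, let $t<t'$ both be counted in $Z(\eta)$, and suppose $|G_k|\le M$ for $t<k\le t'$.

Since $|X_{t+1}|\le\varepsilon$, we have $|X_{t+2}|\ge\varepsilon^{-a}/3$. While $|X_k|\ge\varepsilon^{-a}/6$, one step decreases it by at most $O(\varepsilon^{a^2})$. Hence $t'-t\gtrsim\varepsilon^{-a-a^2}=\eta^{-a^2}$. By (2),

$$\nu\lesssim Z(\eta)\lesssim1+\eta^{a^2}n+ne^{-cM}.$$

Together, the two bounds prove (4). $\square$

### A.4 Proof of Theorem 1

**A drift inequality.** Fix $\chi\ge1+a$. Choose $\rho$ so small that $\mathbb E[|g_t|^\chi\mid\mathcal F_t]^{1/\chi}\le\rho^{-a}/2$ when $w_t\in K$. Define

$$V_\chi(x)=\min\{|x|,\rho\}^\chi,\qquad \ell_t=\eta_t^{1/(1+a)},\qquad H_t=\min\{1,\eta_t|x_t|^{-a}\}\,\mathbf 1\{|x_t|\le\ell_t\}.$$

On $\{t<\tau\}$ we claim that

$$\mathbb E[V_\chi(x_{t+1})\mid\mathcal F_t]\le V_\chi(x_t)-\tfrac12\eta_t|x_t|^{\chi-1-a}+CH_t^\chi. \tag{15}$$

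If $|x_t|>\ell_t$, Minkowski's inequality bounds the conditional $L^\chi$ norm of $x_{t+1}$ by $|x_t|(1-\frac12\eta_t|x_t|^{-1-a})$, which gives (15). If $|x_t|\le\ell_t$, this norm is at most $2\eta_t|x_t|^{-a}$, so the left side is at most $2^\chi H_t^\chi$. In that case also $\eta_t|x_t|^{\chi-1-a}\le\ell_t^\chi\le H_t^\chi$, and (15) follows again.

**The jump term.** For an epoch, let $S_\chi=\mathbb E\sum_{t\in E,\,t<\tau}H_{t+1}^\chi$. A dyadic decomposition and (3) give

$$S_\chi\lesssim\bar\nu\sum_r\min\{(r/\eta)^p,r/\eta\}\,(\eta r^{-a})^\chi,$$

where $r$ runs through $\ell,\ell/2,\dots$ down to the first value below $\eta^{1/a}$. On either side of $r=\eta$ this is a geometric sum.

For $\chi=1+a$, the exponents of $r$ are $p-a(1+a)$ and $1-a(1+a)$. Neither vanishes, since $a(1+a)<2$ and $a$ is rational. The sum is thus bounded by a constant times its largest term among $r\approx\eta^{1/a},\eta,\ell$. These terms have orders $\eta^{pb}$, $\eta^{1-a^2}$ and $\eta^{1/(1+a)}$.

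Put $\bar\kappa=\max\{\kappa,1\}$. The smallest of the three exponents is $\min\{pb,1-\beta\}=pb+1-\bar\kappa$. If instead $a\chi>p$, the smallest radius dominates the sum. We obtain

$$\eta^{\bar\kappa-1}S_{1+a}\lesssim\eta^{pb}\bar\nu,\qquad\qquad S_\chi\lesssim\eta^{pb}\bar\nu\quad\text{if }a\chi>p. \tag{16}$$

**Part (i).** Let $K'$ be a ball about the origin of arbitrary integer radius, and choose $\rho$ as above for $\chi=1+a$. In sums over epochs, $\eta,\nu,n$ denote the values attached to each epoch. We first show that

$$\sum_E\eta^{pb}\nu\lesssim1. \tag{17}$$

Take $r=(\eta/6)^{1/a}$, so that $\eta^{pb}\nu\lesssim Z(r)$ by (2). Suppose $t,t+1\in E$, $t<\tau$ and $0<|x_{t+1}|\le r$. The next penalty step has length at least $3$. Unless $\tau=t+1$, we therefore have $|x_{t+2}|>1$ with conditional probability at least $1/2$. Hence

$$\mathbb P(t<\tau,\ |x_{t+1}|\le r)\le2\,\mathbb P(\tau\in\{t+1,t+2\}).$$

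The right sides sum to at most $4$ over all $t$. The last time of each epoch contributes $O(\eta^{pb})$ to $Z(r)$ by (13), which is summable over epochs. This proves (17).

Let $m_t=\mathbb E[V_{1+a}(x_t);t<\tau]\le1$. By (15),

$$\tfrac12\eta_t\,\mathbb P(t<\tau)\le m_t-m_{t+1}+C\,\mathbb E[H_t^{1+a};t<\tau].$$

Multiply by the non-increasing weights $\eta_t^{\bar\kappa-1}$ and sum over finitely many initial epochs. Summation by parts bounds the contribution of $m_t-m_{t+1}$ by $1$. Using (16) and (17),

$$\sum_E\eta^{\bar\kappa}n\lesssim1+\sum_E\eta^{pb}\bar\nu\lesssim1+\sum_E\eta^{pb}\,\eta^{\bar\kappa}n.$$

For large $t_0$, the last sum can be absorbed into the left side. Letting the number of epochs grow gives

$$\sum_{t\ge t_0}\eta_t^{\bar\kappa}\,\mathbb P(t<\tau)<\infty.$$

Now $\sum_t\eta_t^{\bar\kappa}=\infty$, by hypothesis if $\kappa\ge1$ and by admissibility otherwise. Therefore $\mathbb P(\tau=\infty)=0$.

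A bounded trajectory with $x_t\to0$ has $\tau=\infty$ for some integer radius and all large $t_0$. Such trajectories lie in a countable union of null events, which proves (i).

**Part (ii).** We use a standard moment bound. Let $k\ge1$ be an integer, $|\Delta|\le1$ and $\eta\le 1$. Let $W$ be a random vector with bounded $2k$-th moment such that $\langle\Delta,\mathbb EW\rangle\ge\mu|\Delta|^2-C|\Delta|u$, where $\mu>0$ and $u\ge0$. Taylor's theorem and then Young's inequality give

$$\begin{aligned}\mathbb E|\Delta-\eta W|^{2k}&\le|\Delta|^{2k}-2k\eta|\Delta|^{2k-2}\langle\Delta,\mathbb EW\rangle+C'\big(\eta^2|\Delta|^{2k-2}+\eta^{2k}\big)\\&\le(1-\mu\eta)|\Delta|^{2k}+C''\big(\eta u^{2k}+\eta^{k+1}\big).\end{aligned} \tag{18}$$

Choose $k$ with $2ak>p_j$ and $k+1\ge\kappa(p_j,D)$ for all $j\in I$. Let $\Delta_t$ be the restriction of $w_t-w^*$ to the groups outside $I$. By nondegeneracy, (18) applies to $\Delta_t$ in a fixed neighborhood of $w^*$, with $u=\sum_{j\in I}|w_{j,t}|$.

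Take $K=\{|\Delta|\le\rho\}\times\prod_{j\in I}\{|w_j|\le\rho\}$. This set has the form required in Section 3.2 for each $j\in I$. Put

$$\Phi_t=V_{2k}(\Delta_t)+\sum_{j\in I}V_{2k}(w_{j,t}).$$

For group $j$, the negative term in (15) is at most $-\frac12\eta_t\rho^{-1-a}|w_{j,t}|^{2k}$. For small $\rho$ these terms absorb the term $C''\eta_tu^{2k}$ in (18). Thus, on $\{t<\tau\}$,

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le(1-\mu\eta_t)\Phi_t+\mathcal E_t,\qquad \mathcal E_t=C\Big(\eta_t^{k+1}+\sum_{j\in I}H_{j,t}^{2k}\Big). \tag{19}$$

The starting condition in the theorem says that $H_{j,t_0}=0$. By (16) and (4),

$$\mathbb E\sum_{t_0\le t<\tau}\mathcal E_t\lesssim\sum_{j\in I}\Big(\sum_{t\ge t_0}\eta_t^{\kappa(p_j,D)}+\sum_E\eta^{p_jb}\log(1/\eta)\Big).$$

This tends to zero as $t_0\to\infty$, uniformly in the starting point.

We finish with the argument of Robbins and Siegmund [13]. By (19),

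$$\Phi_{t\wedge\tau}+\sum_{t_0\le s<t\wedge\tau}(\mu\eta_s\Phi_s-\mathcal E_s)$$

is a supermartingale bounded below by an integrable variable. Since $\Phi_\tau\ge\rho^{2k}$ when $\tau<\infty$,

$$\rho^{2k}\,\mathbb P(\tau<\infty)\le\Phi_{t_0}+\mathbb E\sum_{t_0\le t<\tau}\mathcal E_t.$$

The right side is at most $\delta\rho^{2k}$ for small $U$ and large $t_0$. The supermartingale also converges almost surely. On $\{\tau=\infty\}$, it follows that $\Phi_t$ converges and $\sum_t\eta_t\Phi_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero, so $w_t\to w^*$.

Finally, $w_{t_0}$ has a positive density for $t_0\ge1$. For large $t_0$, the starting condition holds on a non-empty open set. It therefore has positive probability from every initialization. $\square$

### A.5 Proof of Corollary 1

The exponent $\kappa(p,D)$ increases with $p$, so statement 1 follows from Theorem 1. An admissible schedule with $\sum_t\eta_t^\kappa<\infty$ exists exactly when $\kappa>1$. Moreover,

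$$\kappa-1\ge a^2+pb-1=b\big(p-a(1+a)\big),$$

with equality when $a(1+a)\ge1$. Since $a(1+a)<2$, we get $\kappa>1$ for all $p\ge2$. For $p=1$, we get $\kappa>1$ exactly when $a(1+a)<1$, which means $D<3+\sqrt5$. This proves statement 2.

If $\kappa\ge2$, square summability implies $\sum_t\eta_t^\kappa<\infty$. If $\kappa<2$, the polynomial schedule with $\alpha=\min\{1,1/\kappa\}$ is admissible and square-summable, but it fails. This proves statement 3. $\square$

### A.6 Proof of Theorem 2

**Part (i).** If $0<|x_t|\le\ell_t/4$, then (1) gives $|x_{t+1}|\ge3\ell_t/4-\eta_t|g_t|$. Fix $R$. For large $t$ and $|w_t|\le R$, it follows that $|x_{t+1}|>\ell_{t+1}/4$ with conditional probability at least $1/2$. Hence the event that $|w_t|\le R$ and $|x_t|\le\ell_t/4$ for all large $t$ is null. Taking the union over integer $R$ proves (i).

**Part (ii).** The gated objective has a positive definite Hessian at $\psi^*$, as we now check. For $j\in I$ we have $\psi_j^*=0$ and $w_j=O(|\psi_j|^D)$. Since $D\ge3$, these groups contribute the block $\frac{2\lambda}{D}\mathrm{Id}$ and no mixed terms.

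For the other groups, $(w_j,\gamma_j)$ are smooth local coordinates. As in [1], the gated objective equals $F(w)$ plus a non-negative term that vanishes at balanced points. Both summands are stationary at $\psi^*$ with positive semidefinite Hessians, and the Hessian of $F$ is definite in $w$. At $w=w^*$, write $\gamma_{j,i}=\gamma_{j,i}^*e^{u_i}$. The weight decay of group $j$ is then a positive multiple of $e^{-2\sum_iu_i}+\sum_ie^{2u_i}$, whose Hessian is definite. This proves the claim.

Consequently (18) applies to $\Delta=\psi_t-\psi^*$ with $u=0$ and $k$ large. The supermartingale argument after (19), with $\Phi_t=V_{2k}(\psi_t-\psi^*)$ and $\mathcal E_t=C\eta_t^{k+1}$, shows that $\psi_t$ stays near $\psi^*$ and converges to it with probability at least $1-\delta$.

On this event, for $j\in I$,

$$|\psi_{j,t+1}|\le|\psi_{j,t}|\exp\Big(-\frac{2\lambda}D\eta_t+C\eta_t|G_t||\psi_{j,t}|^{D-2}\Big).$$

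Let $\Sigma_t=\sum_{s\le t}\eta_s$. Before the exit time, $|G_t|$ has bounded conditional second moment, and $\sum_t\eta_t^2/\Sigma_t^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{t_0\le s\le t}\eta_s|G_s|=O(\Sigma_t)$ almost surely on the event. Since $\psi_{j,t}\to0$,

$$\log|\psi_{j,t+1}|\le-\big(2\lambda/D-o(1)\big)\Sigma_t.$$

The bound $|w_j(\psi)|\le|\psi_j|^D$ completes the proof. $\square$
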